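# TWO VARIANCE BOUNDS SEPARATE SELECTION FROM AVERAGING IN GENE-SET ANALYSIS

Claude

*Autonomous unpublished manuscript*

Enrichment of a gene set can be tested by averaging the scores of its genes or by counting the scores that exceed a threshold. Newton, Quintana, den Boon, Sengupta and Ahlquist (2007) showed that, in a normal location model, each test is the more powerful one over some range of effect sizes. We give a short, self-contained proof of their theorem by comparing the variance of the count with two products of tail probabilities. An upper bound gives the full stated range for selection. A lower bound, followed by one use of the Cauchy–Schwarz inequality, gives the range for averaging. No asymptotic expansion of the threshold or of the normal tail is needed. The small-effect cutoff, which was unspecified and depended on the other parameters, may be taken to be $1/4$.

*Key words and phrases.* Cauchy–Schwarz inequality, dichotomization, false discovery rate, gene-set enrichment, power comparison.

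**1. Introduction.** An expression study assigns a score to every gene, and the analyst then asks which functional categories hold more than their share of altered genes. Two kinds of category statistic are in common use. *Selection* counts the members of the category that reach a list of top-scoring genes. *Averaging* combines the scores themselves. Barry, Nobel and Wright (2008) review tests of both kinds, and Efron and Tibshirani (2007) compare several gene-set summaries by simulation.

For a small shift shared by all observations, reducing normal data to two classes is known to lose efficiency [Cox (1957)]. The situation differs when only a fraction of the observations are shifted. Newton et al. (2007, Theorem 1) found that selection is superior on an explicit interval of effect sizes, while averaging is superior for sufficiently small effects. Rosenblatt and Benjamini (2013) describe a related reversal between the signed-rank and $t$ tests under mixture alternatives.

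The argument of Newton et al. is the only proof of their theorem known to us. It obtains the threshold from a lemma based on Mills' ratio, reparametrizes the effect by the rate of false selection, and studies how the variance of the count changes with enrichment. For small effects it then combines asymptotic formulas for the variance, the threshold and the rate of false selection.

In this paper we keep their reduction to a comparison of standardized effects, and settle that comparison with two elementary variance bounds. We recall the model and state the theorem (Section 2), and then relate the argument to earlier ones (Section 3). The complete proof is in the Appendix.

**2. Which test has more power? The location model.** The setting is that of Newton et al. (2007, Section 4). Gene scores $s_g$ are independent and normal with unit variance. The mean is $\delta>0$ for an altered gene and $0$ otherwise. Altered genes make up a fraction $\pi$ of the whole system and a fraction $\pi_C$ of a category $C$ of size $m$. The hypothesis $\pi_C=\pi$ is tested against $\pi_C>\pi$ using either

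$$
\bar X_{\rm ave}=\frac1m\sum_{g\in C}s_g
\qquad\text{or}\qquad
\bar X_{\rm sel}=\frac1m\sum_{g\in C}1[s_g>k].
$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Unaltered and altered genes are selected with respective probabilities

$$
\mu_0=1-\Phi(k),\qquad \mu_1=1-\Phi(k-\delta),
$$

so that $0<\mu_0<\mu_1<1$. The threshold $k$ is set to make the false discovery rate $(1-\pi)\mu_0/\{(1-\pi)\mu_0+\pi\mu_1\}$ equal to a given $\tilde\alpha\in(0,1)$. Equivalently,

$$
\mu_0=\kappa\mu_1,\qquad\text{where}\quad \kappa=\frac{\tilde\alpha\pi}{(1-\tilde\alpha)(1-\pi)}. \tag{1}
$$

As in the original theorem, we assume $0<\kappa<1$. The Appendix verifies that (1) then determines $k$.

When a fraction $p$ of the category is altered, $\sqrt m\,\bar X_{\rm sel}$ has variance

$$
\sigma^2(p)=(1-p)\,\mu_0(1-\mu_0)+p\,\mu_1(1-\mu_1). \tag{2}
$$

The standardized effect for selection, which is the counterpart of $\delta$, is

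$$
\eta(p)=\frac{\mu_1-\mu_0}{\sigma(p)}.
$$

Each test rejects when its statistic exceeds the null mean by $z_\alpha=\Phi^{-1}(1-\alpha)$ null standard deviations. The powers compared by Newton et al. are $1-\Phi(\tau_{\rm ave})$ and $1-\Phi(\tau_{\rm sel})$, where

$$
\tau_{\rm ave}=z_\alpha-\sqrt m\,(\pi_C-\pi)\,\delta,
\qquad
\tau_{\rm sel}=z_\alpha\frac{\sigma(\pi)}{\sigma(\pi_C)}-\sqrt m\,(\pi_C-\pi)\,\eta(\pi_C). \tag{3}
$$

The first formula is exact, and the second uses the normal approximation to the count. Here, as in their theorem, the *more powerful* test is the one with the smaller $\tau$, and all other parameters stay fixed as $m$ grows.

THEOREM 1. *Let $0<\pi<\pi_C\le 1$ and $0<\kappa<1$.*

(a) *Selection is more powerful than averaging for all sufficiently large $m$ whenever*

$$
2\Phi^{-1}\Bigl(\frac1{1+\kappa}\Bigr)<\delta<\frac1{\sqrt\kappa}-\sqrt\kappa .
$$

(b) *Averaging is more powerful than selection for all sufficiently large $m$ whenever $0<\delta\le 1/4$. This holds for every real threshold $k$, whether or not it satisfies* (1).

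Part (a) is the first claim of Newton et al. Part (b) contains their second claim, which asserts the existence of some cutoff $\delta^*(\pi_C,\pi)>0$ for the threshold defined by (1).

Both parts rest on the fact that (2) is a weighted average of two Bernoulli variances. Each of these is less than $\mu_0\mu_1$ when $k<\delta/2$, and each is always greater than $\mu_0(1-\mu_1)$. The weights, and hence the amount of enrichment, play no role (see Appendix).

**3. Discussion.** The larger saving is in part (b). The threshold defined by (1) moves to infinity as $\delta\to0$, and the original proof has to determine how fast it moves and how fast $\mu_0$ then vanishes. An inequality valid at every threshold makes both calculations unnecessary.

In part (a), the bound $\sigma^2(p)<\mu_0\mu_1$ accounts for both ends of the interval. The left end is the effect at which $k=\delta/2$, and the right end is the value of $(\mu_1-\mu_0)/\sqrt{\mu_0\mu_1}$. This bound also avoids a slip in the original proof. The display preceding (11) in Newton et al. (2007) uses $\mu_0(1-\mu_0)<\kappa/(1+\kappa)^2$. In that regime $\kappa/(1+\kappa)<\mu_0<\kappa$, so the opposite inequality holds whenever $\kappa\le1/2$. Their conclusion is nevertheless correct, as part (a) shows.

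Several ingredients come from earlier work. The reduction to comparing $\eta(\pi_C)$ with $\delta$, and the critical value $2\Phi^{-1}\{1/(1+\kappa)\}$, are due to Newton et al. The first step of the Appendix reproves their Lemma A.1 by the standard monotone likelihood ratio argument. The Cauchy–Schwarz step adapts a familiar fact: with the lower limits of integration set to $0$, it expresses the log-convexity of Mills' ratio [see, e.g., Kouba (2006), Proposition 8]. In that form it gives the classical ceiling of about 64% on the efficiency of a dichotomized normal variable [Cox (1957)]. Here we leave a gap between the two tails, so that the same step covers a positive shift at any threshold.

Theorem 1 concerns the power functions defined by (3). It makes no claim about the exact probability of missing a fixed enrichment, which is a large-deviation quantity. Our bounds do order the exact powers under local alternatives. If $\sqrt m(\pi_C-\pi)\to b\in(0,\infty)$, the exact power of averaging tends to $1-\Phi(z_\alpha-b\delta)$. That of selection tends to $1-\Phi\{z_\alpha-b\eta(\pi)\}$, by the central limit theorem for bounded independent summands. The Appendix compares $\eta(p)$ with $\delta$ for every $p$, including $p=\pi$, so these limits are ordered as in the theorem.

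## APPENDIX: THE TWO VARIANCE BOUNDS (THEOREM 1)

By (3), $\tau_{\rm ave}-\tau_{\rm sel}$ equals $\sqrt m\,(\pi_C-\pi)\{\eta(\pi_C)-\delta\}$ plus a term that does not depend on $m$. It therefore suffices to show, for every $p\in[0,1]$, that $\eta(p)>\delta$ in case (a) and $\eta(p)<\delta$ in case (b).

*The threshold.* Let $Z$ be standard normal. Since $\phi(u-\delta)=e^{\delta u-\delta^2/2}\phi(u)$,

$$
r(x):=\frac{1-\Phi(x-\delta)}{1-\Phi(x)}=E\bigl(e^{\delta Z-\delta^2/2}\bigm| Z>x\bigr).
$$

Raising $x$ removes the smallest values from this average, so $r$ is strictly increasing. It is continuous, tends to $1$ as $x\to-\infty$, and is unbounded because $r(x)>e^{\delta x-\delta^2/2}$. Hence (1), which reads $r(k)=1/\kappa$, has exactly one solution.

*Proof of* (a). The lower bound on $\delta$ says that $\Phi(\delta/2)>1/(1+\kappa)$, that is,

$$
r(\delta/2)=\frac{\Phi(\delta/2)}{1-\Phi(\delta/2)}>\frac1\kappa=r(k).
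$$

Thus $k<\delta/2$. It follows that $1-\mu_0=\Phi(k)<\Phi(\delta-k)=\mu_1$, and so also $1-\mu_1<\mu_0$. Both Bernoulli variances in (2) are therefore less than $\mu_0\mu_1$, and (1) gives

$$
\eta(p)>\frac{\mu_1-\mu_0}{\sqrt{\mu_0\mu_1}}=\frac1{\sqrt\kappa}-\sqrt\kappa>\delta .
$$

*Proof of* (b). Let $k$ be any real number. By the mean value theorem, $\mu_1-\mu_0=\delta\phi(t)$ for some $t$ with $t<k<t+\delta$. Since $\mu_0<\mu_1$, both Bernoulli variances in (2) exceed $\mu_0(1-\mu_1)$. Also $\mu_0>1-\Phi(t+\delta)$ and $1-\mu_1>\Phi(t-\delta)$. Hence

$$
\sigma^2(p)>\mu_0(1-\mu_1)>\int_\delta^\infty\phi(t+u)\,du\int_\delta^\infty\phi(t-u)\,du .
$$

The Cauchy–Schwarz inequality and the identity $\sqrt{\phi(t+u)\phi(t-u)}=\phi(t)e^{-u^2/2}$ now give

$$
\sigma(p)>\phi(t)\int_\delta^\infty e^{-u^2/2}\,du>\phi(t)\Bigl(\frac54-\delta\Bigr)\ge\phi(t).
$$

The middle inequality holds because $\int_0^\infty e^{-u^2/2}\,du=1.2533\ldots>5/4$ and the integrand is at most $1$. Therefore $\eta(p)=\delta\phi(t)/\sigma(p)<\delta$. $\square$
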